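# Optimal Rates for Quantum Information Decoupling under a Conservation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Gao and Cheng determined the second-order rate of decoupling in trace distance for a Haar-random unitary. We determine how far their result extends when the unitary must conserve an additive U(1) charge. Alice holds $n$ copies of a finite-dimensional system and applies the best conserving unitary. The copies she keeps must be maximally mixed and independent of the environment. We give a single-letter formula for the optimal vanishing-error rate of every i.i.d. state. If Alice's marginal is maximally mixed, this rate is the minimum of the usual entropic rate and the squared cosine of an angle, and it can vanish for arbitrarily weak correlations. Among states of positive information variance, we characterize those for which the unconstrained second-order expansion persists at all error levels. For a class containing the noisy isotropic states, we compute the optimal error exactly at first and second order: the strong converse fails and the second-order profile is not the Gaussian one. As an application, for maximally mixed marginals, $\Theta(\log(1/\varepsilon))$ pure uncharged qubits are necessary and sufficient to reach error $\varepsilon$ at any rate strictly between the constrained and the unconstrained one.

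## 1. Introduction

In quantum decoupling, Alice processes her share of a bipartite state so that the part she keeps is uncorrelated with the other share, held by Eve. The task underlies many quantum coding theorems [2] and serves as a model of thermalization [3] and black hole evaporation [4].

Take $n$ copies of a state $\rho_{AE}$ with $|A|=d$, and let Alice apply a Haar-random unitary. Shen, Gao and Cheng [1] proved that the largest dimension $\ell^\varepsilon$ she can keep at trace-distance error $\varepsilon$ satisfies
$$
\log\ell^\varepsilon=\frac n2\big(\log d+H\big)+\frac12\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n). \tag{1.1}
$$
Here $H=H(A|E)_\rho$, $V=V(A|E)_\rho$ is the conditional information variance, and $\Phi$ is the normal distribution function. To first order, Alice keeps the fraction
$$
r^*:=\frac12\Big(1+\frac{H}{\log d}\Big)
$$
of her systems. Any unitary 2-design does equally well. Dynamics that conserve energy or particle number, however, never form a 2-design. We ask how much of (1.1) remains when Alice may choose the best unitary that respects such a law.

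Fix a *charge* $q$, that is, a non-scalar Hermitian operator on $A$ whose eigenvalues lie in an arithmetic progression. We normalize it by $\operatorname{Tr}q=0$ and $\operatorname{Tr}q^2=d$. A unitary $U$ on $A^n$ is *conserving* if it commutes with $Q=q_1+\dots+q_n$. Alice keeps the first $k$ systems, $C=A^k$, and discards $D=A^{n-k}$. Define
$$
\Delta(U):=\frac12\Big\|\operatorname{Tr}_D\big[U\rho_{AE}^{\otimes n}U^\dagger\big]-\pi_C\otimes\rho_E^{\otimes n}\Big\|_1,\qquad \Delta_n(k):=\min_{U\text{ conserving}}\Delta(U),
$$
where $\pi_C$ is maximally mixed. A lower bound on $\Delta_n(k)$ also applies to the average error of any conserving ensemble. We study
$$
\ell_q^\varepsilon(n):=\max\{d^k:\Delta_n(k)\le\varepsilon\},\qquad R:=\sup\{r\in[0,1]:\Delta_n(\lfloor rn\rfloor)\to0\}.
$$

Our first result is a formula for $R$ for every state (Theorem 3). If $\rho_A\ne\pi_A$, the formula comes from balancing charge against entropy. If $\rho_A=\pi_A$, as for every Choi state, that balance predicts $r^*$, but the answer is
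$$
R=\min\{r^*,c\}. \tag{1.2}
$$
Here $c$ is the squared cosine of the angle between $q$ and the space of observables that commute with $q$ and are uncorrelated with Eve. For $V>0$, the expansion (1.1) holds for $\ell^\varepsilon_q(n)$ at every $\varepsilon$, with remainder $o(\sqrt n)$, if and only if $R=r^*$ (Theorem 4).

Second, we find the exact optimal error for a class of states that we call aligned (Theorem 6). An example is the isotropic state of visibility $\eta\in(0,1)$, for which $c=0$. At a rate $r<r^*$, its optimal error tends to the total variation distance between two standard bivariate normal laws, with correlations $\eta\sqrt r$ and $0$. For small $\varepsilon$, Alice can therefore keep only about $(\pi\varepsilon/\eta)^2n$ systems. For larger $\varepsilon$ she reaches the rate $r^*$, but with a second-order coefficient strictly below that of (1.1).

As an application, we give Alice a few pure qubits that carry no charge. For $\rho_A=\pi_A$ and a rate in $(c,r^*)$, the number she needs to reach asymptotic error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$, independently of $n$ (Theorem 12).

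Section 2 contains notation and two limit lemmas, and Section 3 states the main results. Sections 4 and 5 prove the achievability and converse bounds. Section 6 treats pure ancillas, and Section 7 concludes.

### 1.1. Comparison with existing results

Since [1], the one-shot achievability bound has been tightened by Regula and Tomamichel [5]. Error exponents have been obtained by Berta, Cheng and Yao [6] and by Cheng, Gao, Li and Qiu [7]. These results impose no symmetry on the unitary.

The closest work with symmetry is the partial decoupling theorem of Wakakuwa and Nakata [8]. It bounds the distance between the output of a block-diagonal Haar unitary and the average output, which may still be correlated with Eve. Nakata, Wakakuwa and Koashi [9] used it to exhibit an information remnant in the Hayden–Preskill protocol. These works analyze a fixed ensemble. We optimize over all conserving unitaries, and the protocol that attains (1.2) depends on the state.

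Error bounds valid for all symmetric dynamics were proved by Faist *et al.* for covariant codes [10] and by Tajima and Saito for information recovery [11]. Our Lemma 11 shares their idea of tracking the charge that leaks. To our knowledge, no matching rate formula or second-order result was known for conserving decoupling. The balance in Theorem 3(a) is in the spirit of Sparaciari, Oppenheim and Fritz [12]. Their framework allows a sublinear ancilla, and Theorem 12 shows that such an ancilla removes the term $c$.

Several tools are borrowed. Our one-shot achievability bound combines the one-sided Cauchy–Schwarz argument of [1] with a block Haar average as in [8]. The one-shot converse uses a test of the type introduced by Li [13]. Lemma 2 is an elementary form of quantum local asymptotic normality [14]. Observables in the kernel of Eve's channel also govern perfect privacy in classical information theory [15].

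## 2. Notation and Information-Theoretic Quantities

All spaces are finite-dimensional and logarithms are natural. We write $\tau$ for the normalized trace, $\{\cdot\}$ for spectral projections, and $X_+$ for the positive part of $X$. Marginals of a vector $\xi$ are denoted $\xi_E$, $\xi_{AE}$, and so on. We may assume that $\rho_E$ is invertible.

Fix a purification $\psi_{ABE}$ of $\rho_{AE}$ with $\rho_B$ invertible, and write $\langle\cdot\rangle$ for expectation in $\psi$. The observable
$$
y:=\log\rho_E-\log\rho_B-H
$$
acts on $BE$ and satisfies $\langle y\rangle=0$ and $\langle y^2\rangle=V$. For a single-copy operator $a$, put $\hat a:=n^{-1/2}\sum_{i=1}^na_i$.

**Spectral splitting.** In one-shot statements Alice's system is $S=CD$, with charge $Q=Q_C+Q_D$, and $\Psi$ is a unit vector on $SBE$. Let $\sigma=\Psi_E$ and $\omega=\pi_C\otimes\sigma$, and let $\nu$ be the number of distinct eigenvalues of $\sigma$. For $t\in\mathbb R$ put
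$$
Y=\log\sigma-\log\Psi_B,\qquad \phi=\{Y\ge t\}\Psi,\qquad\chi=\{Y<t\}\Psi .
$$
Then
$$
\chi_S\le\Psi_S,\qquad \phi_{SE}\le\nu e^{-t}\,\mathbb 1_S\otimes\sigma. \tag{2.1}
$$
The first inequality holds because $Y$ does not act on $S$. For the second, write $\phi$ as the sum of the $\nu$ vectors $\{\sigma=s\}\{\Psi_B\le se^{-t}\}\Psi$. Each has $SE$-marginal at most $se^{-t}\{\sigma=s\}$, and Cauchy–Schwarz gives the factor $\nu$.

For $\Psi=\psi^{\otimes n}$ we have $Y=nH+\sqrt n\,\hat y$ and $\nu\le(n+1)^{|E|}$.

**Gaussian kernels.** For $0\le\theta<1$ let
$$
L_\theta(u,v):=\frac1{\sqrt{1-\theta^2}}\exp\frac{2\theta uv-\theta^2(u^2+v^2)}{2(1-\theta^2)} .
$$
This is the density of a standard normal pair of correlation $\theta$ with respect to an independent pair. Expectations of $L_\theta$ without arguments refer to the independent pair. For $N$ standard normal and $0\le\theta'\le1$,
$$
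\mathbb E\,L_\theta\big(u,\theta'v+\sqrt{1-\theta'^2}\,N\big)=L_{\theta\theta'}(u,v). \tag{2.2}
$$
For $\theta>0$, the function $L_\theta(u,\cdot)$ vanishes at infinity and depends continuously on $u$ in the supremum norm.

Put $\mathrm{TV}(\theta):=\mathbb E(1-L_\theta)_+$. This function is continuous, and it is strictly increasing by (2.2) and Jensen's inequality. Also $\mathrm{TV}(\theta)\sim\theta/\pi$ as $\theta\to0$.

**Charge statistics.** Let $p_m$ be the law of the total charge of $m$ maximally mixed systems. In the maximally mixed state, $(Q_C,Q)$ has the law
$$
P(z,j):=p_k(z)\,p_{n-k}(j-z).
$$
We abbreviate $\hat z=z/\sqrt k$.

**Lemma 1** (Local limits). *Let $k/n\to r\in(0,1)$. Let $z$ and $j$ be eigenvalues of $Q_C$ and $Q$ with $\hat z\to u$ and $j/\sqrt n\to v$.*

*(a) We have $P(z,j)/(p_k(z)p_n(j))\to L_{\sqrt r}(u,v)$.*

*(b) Let $a$ be Hermitian and commute with $q$, with $\tau(a)=0$, $\tau(a^2)=1$ and $\tau(aq)=\theta$. In the maximally mixed state, the law of $\hat a$ given $Q=j$ converges weakly to the normal law with mean $\theta v$ and variance $1-\theta^2$.*

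*Proof.* Let $h$ be the maximal span of the spectrum of $q$. Fourier inversion gives
$$
\frac{\sqrt n}h\,\tau\big(\{Q=j\}e^{i\alpha\hat a}\big)=\frac1{2\pi}\int_{|s|\le\pi\sqrt n/h}e^{-isj/\sqrt n}\,\tau\big(e^{i(sq+\alpha a)/\sqrt n}\big)^n\,ds .
$$
On this range $|\tau(e^{isq/\sqrt n})|\le1-\delta s^2/n$ for some $\delta>0$. Inserting $\alpha a$ changes the trace by $O((1+|s|)/n)$. By dominated convergence, the right side tends to
$$
\Phi'(v)\,e^{i\alpha\theta v-\alpha^2(1-\theta^2)/2}.
$$
The case $\alpha=0$ is the classical local limit theorem [16, §XV.5]. Applying it to $p_{n-k}(j-z)/p_n(j)$ gives (a). Dividing the general case by the case $\alpha=0$ gives (b). ∎

**Lemma 2** (Gaussian conditioning). *Let $\psi\in\mathcal H\otimes\mathcal H'$ be a unit vector whose marginal $\varsigma$ on $\mathcal H$ is invertible, and let $\operatorname{Tr}'$ trace out all copies of $\mathcal H'$. Let $w=(w_1,\dots,w_m)$ and $g=(g_1,\dots,g_l)$, with $l\ge0$, be mutually commuting Hermitian operators of mean zero. Assume that:*

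- *each $g_j$ acts on $\mathcal H$ and commutes with $\varsigma$;*
- *each $\operatorname{Tr}'[w_i\psi\psi^\dagger]$ is a real linear combination of the $g_j\varsigma$.*

*Let $(W,G)$ be centered Gaussian with the covariance of $(w,g)$, and write $W=\Gamma G+N$ with $N$ independent of $G$. Let $F,F'$ be bounded and almost surely continuous at $W$, and put $\bar F(u)=\mathbb E(FF')(\Gamma u+N)$. Then, with $\Psi=\psi^{\otimes n}$,*
$$
\big\|\operatorname{Tr}'\big[F(\hat w)\Psi\Psi^\dagger F'(\hat w)\big]-\bar F(\hat g)\,\varsigma^{\otimes n}\big\|_1\to0 .
$$

*Proof.* First take $F(u)=e^{i\alpha\cdot u}$ and $F'(u)=e^{i\alpha'\cdot u}$. Put $w_0=(\alpha+\alpha')\cdot w$, and define $g_0$ in the span of the $g_j$ by $\operatorname{Tr}'[w_0\psi\psi^\dagger]=g_0\varsigma$. Then $\langle g_jw_0\rangle=\langle g_jg_0\rangle$, so $g_0$ is the linear regression of $w_0$ on $g$.

The two operators to be compared are $(B_n\varsigma)^{\otimes n}$ and $(B'_n\varsigma)^{\otimes n}$, where
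$$
B_n\varsigma=\operatorname{Tr}'\big[e^{i\alpha\cdot w/\sqrt n}\psi\psi^\dagger e^{i\alpha'\cdot w/\sqrt n}\big],\qquad B_n'=\exp\Big(\frac{ig_0}{\sqrt n}-\frac{\langle w_0^2\rangle-\langle g_0^2\rangle}{2n}\Big).
$$
Both $B_n$ and $B_n'$ equal $\mathbb 1+ig_0/\sqrt n+O(1/n)$, and both have expectation $1-\langle w_0^2\rangle/2n+o(1/n)$. Hence all four inner products among $B_n\psi$ and $B'_n\psi$ equal $1+(\langle g_0^2\rangle-\langle w_0^2\rangle)/n+o(1/n)$. It follows that $\|(B_n\psi)^{\otimes n}-(B_n'\psi)^{\otimes n}\|\to0$, and this norm bounds the trace norm in question.

In general, both operators are bilinear in $(F,F')$. The first has trace norm at most $\|F(\hat w)\Psi\|\,\|F'(\hat w)\Psi\|$. In the second, $\bar F$ is bounded and almost surely continuous at $G$. By the central limit theorem, the limit superior of either trace norm is at most $\|F(W)\|_{L^2}\|F'(W)\|_{L^2}$. The claim follows because trigonometric polynomials are dense in $L^2$. ∎

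## 3. Quantum Decoupling under a Conservation Law

Put $\mu=\operatorname{Tr}[q\rho_A]$ and
$$
\lambda(\beta):=\log\tau(e^{\beta q}),\qquad I(r):=\sup_{\beta\in\mathbb R}\big\{\beta\mu-(1-r)\lambda(\beta)\big\}.
$$
The quantity $I(r)$ measures the dimension that $D$ loses by having to hold the charge $n\mu$.

Define the space of *hidden observables*
$$
\mathcal K:=\{a=a^\dagger:\ [a,q]=0,\ \operatorname{Tr}_A[a\rho_{AE}]=0\}.
$$
Let $q_{\mathcal K}$ be the orthogonal projection of $q$ onto $\mathcal K$ for the inner product $\tau(aa')$, and set
$$
c:=\tau(q_{\mathcal K}^2)\in[0,1].
$$

**Theorem 3** (Optimal rate).

*(a) If $\rho_A\ne\pi_A$, then*
$$
R=\max\Big\{r\in[0,1]:\ I(r)\le\min\big\{2(r^*-r)\log d,\ \log d-H(A)_\rho\big\}\Big\}, \tag{3.1}
$$
*and $\Delta_n(\lfloor rn\rfloor)\to1$ for every $r>R$.*

*(b) If $\rho_A=\pi_A$, then $R=\min\{r^*,c\}$, and $\liminf_n\Delta_n(\lfloor rn\rfloor)>0$ for every $r>R$. If moreover $c<r^*$, then $\limsup_n\Delta_n(\lfloor rn\rfloor)\to0$ as $r\downarrow c$, so the strong converse fails.*

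The maximum in (3.1) exists. Indeed, $I$ is nondecreasing and lower semicontinuous, and $I(0)\le\log d-H(A)_\rho\le\log d+H$.

**Examples.** If $a\mapsto\operatorname{Tr}_A[a\rho_{AE}]$ is injective, then $c=0$. This holds for the isotropic state $\eta\,\Omega_{AE}+(1-\eta)\pi_A\otimes\pi_E$, with $\Omega$ maximally entangled, however small the visibility $\eta>0$ is.

For an intermediate value, take a uniformly random classical spin with $q\propto\operatorname{diag}(1,0,-1)$. Let Eve receive one state if the spin is $+1$ and a different state otherwise. Then $\mathcal K$ is spanned by $\operatorname{diag}(0,1,-1)$. Hence $R=1/4$, whatever Eve's two states are.

**Theorem 4** (Second-order asymptotics). *Let $V>0$. The expansion*
$$
\log\ell_q^\varepsilon(n)=\frac n2(\log d+H)+\frac12\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n) \tag{3.2}
$$
*holds for all $\varepsilon\in(0,1)$ if and only if $R=r^*$. This happens exactly when either $\rho_A\neq\pi_A$ and $\mu=0$, or $\rho_A=\pi_A$ and $c\ge r^*$.*

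Note that $V>0$ implies $0<r^*<1$. For the following class of states we can identify what replaces (3.2).

**Definition 5.** A state with $\rho_A=\pi_A$ is *aligned* if there are commuting Hermitian operators $g_1,\dots,g_l$ on $E$, of mean zero and commuting with $\rho_E$, such that:

1. $\operatorname{Tr}_{AB}[w\psi\psi^\dagger]$ is a real linear combination of the $g_j\rho_E$, for $w\in\{q,y\}$;
2. $\operatorname{Tr}_{BE}[w\psi\psi^\dagger]$ is a real multiple of $q$, for $w\in\{y,g_1,\dots,g_l\}$.

We may take the $g_j$ linearly independent. The following states are aligned.

- Isotropic states, for every charge. Take $g_1=q^T$. Both partial traces for $w=y$ vanish by symmetry.
- Erased maximally entangled states, for every charge. Take $g_1=q^T$ and let $g_2$ be the centered erasure flag.
- Two-qubit states with $\rho_A=\pi_A$ that commute with $q\otimes\mathbb 1+\mathbb 1\otimes q$. All the partial traces are then diagonal and traceless.

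For an aligned state, let $(X,W,G)$ be centered Gaussian with the covariance of $(q,y,g)$, and let $Z$ be an independent standard normal variable. For $r\in(0,1)$ and $x\in[-\infty,\infty)$ define
$$
\Lambda_{r,x}(z,u):=\mathbb E\big[L_{\sqrt r}(z,X)\,\mathbf 1\{W\ge x\}\,\big|\,G=u\big],\qquad \mathsf F(r,x):=\mathbb E\big(1-\Lambda_{r,x}(Z,G)\big)_+ .
$$
For any state and any sequence $k=k(n)$, we write
$$
x_n:=\frac{(2k-n)\log d-nH}{\sqrt n}.
$$

**Theorem 6** (Exact error). *Let $\rho_{AE}$ be aligned with $V>0$. If $k/n\to r\in(0,1)$ and $x_n\to x\in[-\infty,\infty)$, then $\Delta_n(k)\to\mathsf F(r,x)$.*

Let $\eta\ge0$ be the standard deviation of $\mathbb E[X|G]$. Equivalently, $\eta^2=\operatorname{Tr}\big[(\operatorname{Tr}_A[q\rho_{AE}])^2\rho_E^{-1}\big]$. For an isotropic state, $\eta$ is the visibility and
$$
\mathsf F(r,x)=\mathbb E\Big(1-\Phi\big(-x/\sqrt V\big)\,L_{\eta\sqrt r}\Big)_+ .
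$$

**Proposition 7.** *Let $\rho_{AE}$ be aligned with $V>0$ and $\eta>0$, and put $\varepsilon_*=\mathrm{TV}(\eta\sqrt{r^*})$. Then*
$$
\log\ell_q^\varepsilon(n)=\begin{cases}n\big(\mathrm{TV}^{-1}(\varepsilon)/\eta\big)^2\log d+o(n),&0<\varepsilon<\varepsilon_*,\\[1mm] \frac n2(\log d+H)+\frac12\sqrt n\,x_\varepsilon+o(\sqrt n),&\varepsilon_*<\varepsilon<1.\end{cases}
$$
*Here $x_\varepsilon$ is the unique solution of $\mathsf F(r^*,x)=\varepsilon$, and $x_\varepsilon<\sqrt V\,\Phi^{-1}(\varepsilon)$.*

*Proof.* Write $\mathbb E[X|G=u]=\eta u_0$. Let $Z'=\sqrt rX+\sqrt{1-r}\,N$, with $N$ an independent standard normal variable. By (2.2) and Bayes' rule,
$$
\Lambda_{r,x}(z,u)=L_{\eta\sqrt r}(z,u_0)\,\Pr[W\ge x\mid Z'=z,\,G=u]. \tag{3.3}
$$
In particular, $\mathsf F(r,-\infty)=\mathrm{TV}(\eta\sqrt r)$.

The function $\mathsf F(r,\cdot)$ is continuous and tends to $1$. To see that it is strictly increasing, let $x<x'$. For $u$ in a set of positive probability we have $\Lambda_{r,x}(z,u)>\Lambda_{r,x'}(z,u)$ for all $z$, and both are below $1$ for large $|z|$. The two expansions now follow from Theorem 6, since $\Delta_n(k)$ is nondecreasing in $k$.

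For the strict inequality, note that $\mathsf F(r,x)=\Phi(x/\sqrt V)+\mathbb E(\Lambda_{r,x}(Z,G)-1)_+$. The first factor in (3.3) diverges along every ray in an open cone that is symmetric about the origin. The conditional mean of $W$ is linear in $(z,u)$. If it vanishes identically, the second factor is a positive constant. Otherwise it is positive on an open subcone, along whose rays the second factor tends to $1$. In both cases $\Lambda_{r,x}>1$ with positive probability. ∎

In the proofs we sometimes give Alice $b$ extra qubits of zero charge in the state $|0\rangle$, which are included in $D$. We denote the resulting optimal error by $\Delta_n^b(k)$, so that $\Delta_n^0=\Delta_n$.

## 4. Proof of Achievability Bounds

### 4.1. A one-shot bound

Let $C_z$ and $D_j$ be the eigenspaces of $Q_C$ and $Q_D$, and let $\pi_z$ be maximally mixed on $C_z$. The next lemma shows that a conserving unitary can imitate a measurement of $z$ followed by the preparation of $\pi_z$, provided that each sector has enough room.

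**Lemma 8.** *Let $M_z\ge0$ be operators on $S$ with $\sum_zM_z\le\mathbb 1$, and put $\mathcal M(X)=\sum_z\pi_z\otimes\operatorname{Tr}_S[M_zX]$. Let $P_u\le\{Q=j_u\}$ be mutually orthogonal projections of ranks $N_u\ge N$. Suppose that numbers $\kappa(z|u)\ge0$ satisfy, for all $z$ and $j$,*
$$
\sum_u\kappa(z|u)P_u\le M_z,\qquad\sum_{u:\,j_u=j}N_u\,\kappa(z|u)\le|C_z|\,|D_{j-z}| . \tag{4.1}
$$
*Put $\zeta=1-\sum_{u,z}\kappa(z|u)\operatorname{Tr}[P_u\Psi_S]$. Then for every $t$ there is a conserving unitary with*
$$
\Delta(U)\le\operatorname{Tr}\big(\omega-\mathcal M(\Psi_{SE}-\chi_{SE})\big)_++6\sqrt\zeta+\frac{4|C|}N+3|C|\sqrt{\frac{\nu e^{-t}}N}.
$$

*Proof.* Choose subspaces $D_{u,z}\subseteq D_{j_u-z}$ of dimension $\lfloor N_u\kappa(z|u)/|C_z|\rfloor$. By (4.1), those with the same $z$ and $j_u$ can be taken mutually orthogonal. The spaces $\bigoplus_zC_z\otimes D_{u,z}$ are then mutually orthogonal, have charge $j_u$, and have dimension at most $N_u$.

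Enlarge them to mutually orthogonal spaces $\mathcal W_u$ of charge $j_u$ and dimension exactly $N_u$. This is possible because the ranges of the $P_u$ fit into the same sectors. Let $U$ be a fixed conserving unitary taking the range of each $P_u$ onto $\mathcal W_u$, followed by independent Haar unitaries on the $\mathcal W_u$.

Put $P_0=\sum_uP_u$ and $\mathcal T_U(X)=\operatorname{Tr}_D[UP_0XP_0U^\dagger]$. Since $\|(\mathbb 1-P_0)\Psi\|^2\le\zeta$ and $\mathcal T_U(\chi_{SE})\ge0$,
$$
\Delta(U)\le\operatorname{Tr}\big(\omega-\mathcal T_U(\Psi_{SE}-\chi_{SE})\big)_++2\sqrt\zeta . \tag{4.2}
$$
We replace $\mathcal T_U$ first by its mean $\bar{\mathcal T}$, and then by $\mathcal M$.

Under the product of the unitary groups of the $\mathcal W_u$, the operators on $\bigoplus_u\mathcal W_u$ split into invariants and pairwise inequivalent irreducible representations. The latter are the off-diagonal blocks and the traceless parts of the diagonal blocks. If $\Pi_u$ projects onto $\mathcal W_u$, the squared Hilbert–Schmidt norm of the map $\operatorname{Tr}_D$ on the block $(u,v)$ is
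$$
\operatorname{Tr}\big[(\operatorname{Tr}_C\Pi_u)(\operatorname{Tr}_C\Pi_v)\big]\le|C|N_v .
$$
The corresponding representation, when nonzero, has dimension at least $N_uN_v/2$. Schur orthogonality therefore gives, for every operator $X$ on $SE$,
$$
\mathbb E\big\|(\mathcal T_U-\bar{\mathcal T})(X)\big\|_2^2\le\frac{2|C|}N\|X\|_2^2 .
$$
Now $\Psi_{SE}-\chi_{SE}=X_1+X_2^\dagger$, where $X_1=\operatorname{Tr}_B[\phi\Psi^\dagger]$ and $X_2=\operatorname{Tr}_B[\phi\chi^\dagger]$. By (2.1), $\|\sigma^{-1/2}X_i\|_2^2\le\nu e^{-t}$. Every operator $O$ on $CE$ satisfies $\|O\|_1\le\sqrt{|C|}\,\|\sigma^{-1/2}O\|_2$. Hence
$$
\mathbb E\big\|(\mathcal T_U-\bar{\mathcal T})(\Psi_{SE}-\chi_{SE})\big\|_1\le2|C|\sqrt{2\nu e^{-t}/N}. \tag{4.3}
$$

Next put $\kappa'(z|u)=|C_z||D_{u,z}|/N_u$, which is at least $\kappa(z|u)-|C_z|/N$, and define
$$
\mathcal M'(X)=\sum_{u,z}\kappa'(z|u)\,\pi_z\otimes\operatorname{Tr}_S[P_uX].
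$$
Both $\bar{\mathcal T}-\mathcal M'$ and $\mathcal M-\mathcal M'$ are completely positive. On any $X\ge0$ with $X_S\le\Psi_S$, each has output trace at most $\zeta+|C|/N$. Applying this to $\Psi_{SE}$ and $\chi_{SE}$ gives
$$
\big\|(\bar{\mathcal T}-\mathcal M)(\Psi_{SE}-\chi_{SE})\big\|_1\le4\zeta+4|C|/N. \tag{4.4}
$$
By (4.2)–(4.4), the claimed bound holds for $\mathbb E\Delta(U)$, and hence for some $U$. ∎

### 4.2. Marginals that are not maximally mixed

*Proof of achievability in Theorems 3 and 4 for $\rho_A\ne\pi_A$.* Let $R_0$ be the right side of (3.1). Take $k=rn+O(\sqrt n)$ with $0<r<1$, and assume that $r<R_0$ or $\mu=0$.

We first check that the supremum defining $I(r)$ is attained at some $\beta$, and that
$$
I(r)<\log d-H(A)_\rho . \tag{4.5}
$$
If $\mu=0$, this holds with $\beta=0$. If $\mu\ne0$, finiteness of $I(R_0)$ puts $\mu/(1-r)$ strictly between the extreme eigenvalues of $q$. So the supremum is attained at some $\beta\neq0$, and $I(R_0)\ge I(r)+(R_0-r)\lambda(\beta)>I(r)$.

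Fix $K\ge2$. Call an eigenvalue $z$ of $Q_C$ typical if $|z|\le K\sqrt n$. Call an eigenvalue $j$ of $Q$ typical if $|j-n\mu|\le K\sqrt n$. Let $m$ be the least value of $|D_{j-z}|$ over typical pairs. The charge distribution tilted by $e^{\beta q}$ has mean $\mu/(1-r)$, and its local limit theorem gives
$$
\log m=(n-k)\log d-nI(r)+O(|\beta|\sqrt n+\log n).
$$

By Chebyshev's inequality, each typical sector of $Q$ has dimension at least $N:=\lfloor m|C|/2\rfloor$. By (4.5), for large $n$ the state $\rho_A^{\otimes n}$ has weight $1-o(1)$ on a subspace $\mathcal S$ of dimension at most $N$. For each typical $j$, choose a projection $P_j\le\{Q=j\}$ of rank $N$ whose range contains $\{Q=j\}\mathcal S$.

Apply Lemma 8 with $M_z=p_k(z)\mathbb 1$. Take $\kappa(z|j)=p_k(z)$ for typical $z$, and $\kappa(z|j)=0$ otherwise. Condition (4.1) holds because $Np_k(z)\le m|C_z|$. Since $\mathcal S\subseteq\bigoplus_j\{Q=j\}\mathcal S$, we have $\zeta\le O(K^{-2})+o(1)$. Also $\mathcal M(X)=\pi_C\otimes X_E$, so the first term in the lemma is $\|\chi\|^2$. Taking $t=\log(|C|/m)+n^{1/4}$ gives
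$$
\Delta_n(k)\le\Pr[Y<t]+O(1/K)+o(1).
$$

If $r<R_0$, then $I(r)<2(r^*-r)\log d$. Thus $\lim t/n<H$, and $\Pr[Y<t]\to0$. If $\mu=0$, $V>0$ and $x_n\to x\in\mathbb R$, then $\Pr[Y<t]\to\Phi(x/\sqrt V)$. Letting $K\to\infty$ proves both claims. ∎

### 4.3. Maximally mixed marginals

When $\rho_A=\pi_A$, the sectors have no spare room. Without ancillas, every conserving unitary produces the same joint law $P$ of $(Q_C,Q)$. Alice can still choose how $Q_C$ is coupled to her other observables.

**Lemma 9.** *Let $\rho_A=\pi_A$, $k/n\to r\in(0,1)$ and $t\ge(2k-n)\log d+n^{1/4}$. Let $a$ be Hermitian and commute with $q$. Let $M_z\ge0$ be functions of $\hat a$ with $\sum_zM_z\le\mathbb 1$, and put $P'(z,j)=\tau(M_z\{Q=j\})$. Then*
$$
\Delta_n^b(k)\le\operatorname{Tr}\big(\omega-\mathcal M(\Psi_{SE}-\chi_{SE})\big)_++6\Big(1-\sum_{z,j}\min\{P',2^bP\}\Big)^{1/2}+o(1).
$$

*Proof.* The operators $Q$ and $\hat a$ have at most $J=(n+1)^d$ joint eigenspaces. Let the $P_u$ project onto those of dimension at least $N=d^n/(nJ)$, with the extra qubits in the state $|0\rangle$. The omitted eigenspaces have total weight at most $1/n$.

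Let $\kappa(z|u)$ be the value of $M_z$ on the $u$-th eigenspace, multiplied by $\min\{1,2^bP(z,j_u)/P'(z,j_u)\}$. Then (4.1) holds, and $\zeta\le1-\sum\min\{P',2^bP\}+1/n$. The last two terms in Lemma 8 tend to zero. ∎

*Proof of achievability in Theorems 3 and 4 for $\rho_A=\pi_A$.* We couple $Q_C$ to a hidden observable. If $c>0$, let $a=q_{\mathcal K}/\sqrt c$ and fix $\theta\in[0,1)$. Then $\tau(a)=0$, $\tau(a^2)=1$ and $\tau(aq)=\sqrt c$. If $c=0$, take $\theta=0$, in which case $a$ plays no role. Define
$$
M_z=\frac{p_k(z)\,L_\theta(\hat z,\hat a)}{\max\{1,m_n(\hat a)\}},\qquad m_n(v)=\sum_zp_k(z)L_\theta(\hat z,v).
$$
By the central limit theorem, $m_n\to1$ locally uniformly. Hence $\|M_z/p_k(z)-L_\theta(\hat z,\hat a)\|_\infty\to0$, uniformly for bounded $\hat z$.

Since $\operatorname{Tr}_A[a\rho_{AE}]=0$, Lemma 2 applies with $\mathcal H=E$, $w=a$ and $l=0$. It gives
$$
\big\|\operatorname{Tr}_S[L_\theta(\hat z,\hat a)\Psi_{SE}]-\sigma\big\|_1\to0 .
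$$
The convergence is uniform for bounded $\hat z$, because $L_\theta(u,\cdot)$ is continuous in $u$ in the supremum norm. Each remaining $z$ contributes at most $p_k(z)$ to $\operatorname{Tr}(\omega-\mathcal M(\Psi_{SE}))_+$, so this quantity tends to zero. The first term in Lemma 9 is therefore at most $\|\chi\|^2+o(1)$.

By Lemma 1 and (2.2), the densities of $P$ and $P'$ with respect to $p_k\otimes p_n$ converge locally uniformly to $L_{\sqrt r}$ and $L_{\theta\sqrt c}$. With $t=(2k-n)\log d+n^{1/4}$, we obtain
$$
\limsup_n\Delta_n^b(k)\le\limsup_n\Pr[Y<t]+6\Big(1-\mathbb E\min\{L_{\theta\sqrt c},\,2^bL_{\sqrt r}\}\Big)^{1/2}. \tag{4.6}
$$

The first term is $0$ if $r<r^*$. It is $\Phi(x/\sqrt V)$ if $V>0$ and $x_n\to x\in\mathbb R$. If $b=0$ and $r\le c$, the second term vanishes as $\theta\uparrow\sqrt{r/c}$. This proves achievability in Theorems 3(b) and 4. The infimum of the second term over $\theta$ also tends to zero as $r\downarrow c$, which proves the last assertion of Theorem 3(b). ∎

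*Proof of achievability in Theorem 6.* Fix a real $x'>x$ and take $t=nH+x'\sqrt n$. Use Lemma 9 with $b=0$, $a=q$ and $M_z=P(z,Q)/p_n(Q)$, so that $P'=P$.

By Lemma 1(a) and Scheffé's argument, $\tau\big|M_z/p_k(z)-L_{\sqrt r}(\hat z,\hat q)\big|\to0$ uniformly for bounded $\hat z$. Since $\chi_S\le\Psi_S=\pi_S$, we may replace the former operator by the latter when tracing against $\Psi_{SE}$ or $\chi_{SE}$.

Condition 1 of Definition 5 allows us to apply Lemma 2 with $\mathcal H=E$ and $w=(q,y)$. Apply it once to $\Psi$ and once to $\chi=\{\hat y<x'\}\Psi$, and subtract. Uniformly for bounded $\hat z$, this gives
$$
\Big\|\frac1{p_k(z)}\operatorname{Tr}_S\big[M_z(\Psi_{SE}-\chi_{SE})\big]-\Lambda_{r,x'}(\hat z,\hat g)\,\sigma\Big\|_1\to0 .
$$
Each remaining $z$ contributes at most $2p_k(z)$ to the first term in Lemma 9. By the central limit theorem, that term tends to $\mathsf F(r,x')$. Finally let $x'\downarrow x$. ∎

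## 5. Proof of Converse Bounds

### 5.1. Entropic bounds

**Lemma 10.** *Let $U$ be any unitary on $CD$, let $\Pi$ be a projection on $D$, and let $T$ be a projection on $CE$ commuting with $\sigma$. For every $t$,*
$$
1-\Delta(U)\le\big\|(\mathbb 1-T)(U\Psi-\Pi U\chi)\big\|^2+\operatorname{Tr}[\omega T]+\frac{\nu e^t\operatorname{Tr}\Pi}{|C|}.
$$

*Proof.* Write $\chi=\sum_s\chi_s$, where $\chi_s=\{\sigma=s\}\{\Psi_B>se^{-t}\}\Psi$. The projection on $B$ here has rank at most $e^t/s$. Thus $\Pi U\chi_s$ has Schmidt rank at most $e^t\operatorname{Tr}\Pi/s$ between $CE$ and $DB$.

Let $T_0$ be the sum over $s$ of the support projections of $(\Pi U\chi_s)_{CE}$. It is a projection that commutes with $\sigma$ and fixes $\Pi U\chi$, and it satisfies $\operatorname{Tr}[\omega T_0]\le\nu e^t\operatorname{Tr}\Pi/|C|$.

Use the test $T'=T\vee T_0$. Counting dimensions in each eigenspace of $\omega$ gives $\operatorname{Tr}[\omega T']\le\operatorname{Tr}[\omega T]+\operatorname{Tr}[\omega T_0]$. Moreover,
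$$
\|(\mathbb 1-T')U\Psi\|=\|(\mathbb 1-T')(U\Psi-\Pi U\chi)\|\le\|(\mathbb 1-T)(U\Psi-\Pi U\chi)\| .
$$
The claim follows from $\Delta(U)\ge\|T'U\Psi\|^2-\operatorname{Tr}[\omega T']$. ∎

With $T=0$ and $\Pi=\mathbb 1$, the lemma shows that every unitary satisfies
$$
\Delta(U)\ge\Pr[Y<t]-\nu e^t|D|/|C| . \tag{5.1}
$$
Take $t=(2k-n)\log d-n^{1/4}$. Then the error tends to $1$ at every rate above $r^*$, and for $V>0$ we obtain the upper bound in (3.2).

*Proof of converse in Theorem 3(a).* Let $k=\lfloor rn\rfloor$ with $r>R_0$. Choose $\beta$ such that $I_\beta:=\beta\mu-(1-r)\lambda(\beta)$ exceeds the minimum in (3.1). Put
$$
\Pi_C=\{|Q_C|\le n^{2/3}\},\qquad\Pi=\{|Q_D-n\mu|\le2n^{2/3}\}.
$$
Then $\operatorname{Tr}[\omega\Pi_C]\to1$. A conserving $U$ preserves the law of $Q$, so $\|\Pi_C(\mathbb 1-\Pi)U\Psi\|\to0$. Chernoff's bound gives $\operatorname{Tr}\Pi\le d^{n-k}e^{-nI_\beta+o(n)}$.

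Suppose that $I_\beta>2(r^*-r)\log d$. Apply Lemma 10 with $T=\mathbb 1-\Pi_C$ and $t=nH+n^{2/3}$. Since $\|\Psi-\chi\|\to0$, all three terms tend to zero.

Suppose instead that $I_\beta>\log d-H(A)_\rho$. Up to weight $o(1)$, the eigenvalues of $\rho_A^{\otimes n}$ are at most $e^{-nH(A)+n^{2/3}}$. Hence
$$
\|\Pi U\Psi\|^2\le d^k\operatorname{Tr}\Pi\cdot e^{-nH(A)+n^{2/3}}+o(1)\to0 .
$$
Therefore $\|\Pi_CU\Psi\|\to0$, and $\Pi_C$ distinguishes the output from $\omega$. In both cases $\Delta_n(k)\to1$. ∎

### 5.2. Leakage of the charge

At rates above $c$, a large value of $Q_C$ cannot be accounted for by hidden observables alone. It must also shift an observable that Eve can estimate.

**Lemma 11.** *Let $\rho_A=\pi_A$ and $k/n\to r>c$. There is $K=K(\rho,q,r)$ such that, for every $b\ge0$,*
$$
\liminf_n\Delta_n^b(k)\ge e^{-K(b+1)} .
$$

*Proof.* Consider the map $a\mapsto\operatorname{Tr}_A[a\rho_{AE}]$ on Hermitian operators commuting with $q$. Its kernel is $\mathcal K$. Its adjoint is $g\mapsto\mathcal P_q\big[d\operatorname{Tr}_E[g\rho_{AE}]\big]$, where $\mathcal P_q$ is the pinching by $q$. Hence some Hermitian $g$ on $E$ satisfies
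$$
\mathcal P_q\big[d\operatorname{Tr}_E[g\rho_{AE}]\big]=q-q_{\mathcal K}.
$$
Taking traces gives $\langle g\rangle=0$. Also $g\neq0$, since $c<1$.

Fix $s>0$, and put $\Pi=\{Q_C>s\sqrt k\}$ and $p_0=\Phi(-s)$. Given a conserving $U$, define
$$
\Theta=\langle0|U^\dagger\Pi U|0\rangle,\qquad p=\tau(\Theta),
$$
where $|0\rangle$ is the state of the extra qubits. Suppose that $\Delta(U)\le p_0/3$. Since $\tau(\Pi)\to p_0$, for large $n$ we have both $p\ge p_0/2$ and $p\ge\tau(\Pi)/2$.

The operator $\Theta$ commutes with $Q$. Pinching a single-site operator by $Q$ is the same as pinching it by $q$. Therefore the mean of $\Pi\otimes\hat g$ in the output state is
$$
\tau(\Theta\hat q)-\tau(\Theta\hat q_{\mathcal K}). \tag{5.2}
$$

We bound both terms by Jensen's inequality. If a state is at most $\Gamma$ times the maximally mixed state, then the mean of an observable $O$ in it is at most $\alpha^{-1}\log(\Gamma\,\tau(e^{\alpha O}))$, for every $\alpha>0$.

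The state $\Theta/(pd^n)$ admits $\Gamma=2/p_0$, and $\tau(e^{\alpha\hat q_{\mathcal K}})\to e^{c\alpha^2/2}$. Optimizing over $\alpha$ gives
$$
\tau(\Theta\hat q_{\mathcal K})/p\le\sqrt{2c\log(2/p_0)}+o(1).
$$

For the first term, let $\varrho=U(\pi_{A^n}\otimes|0\rangle\langle0|)U^\dagger\le2^b\pi_{CD}$. Conservation gives $\tau(\Theta\hat q)=\operatorname{Tr}[\varrho\,\Pi(Q_C+Q_D)]/\sqrt n$. The conditional state $\operatorname{Tr}_C[\Pi\varrho]/p$ on $D$ admits $\Gamma=2^{b+1}$. Taking $O=-Q_D/\sqrt n$ gives
$$
\tau(\Theta\hat q)/p\ge s\sqrt r-\sqrt{2(b+1)\log2}-o(1).
$$

Now $r>c$, and $2\log(2/\Phi(-s))\sim s^2$ as $s\to\infty$. So there is $K_0$, independent of $b$, such that for $s=K_0\sqrt{b+1}$ the quantity (5.2) is at least $p$ for large $n$.

In the state $\omega$, the observable $\Pi\otimes\hat g$ has mean zero. Its second moment is at most $\langle g^2\rangle$ in both states. Cauchy–Schwarz, applied to the two outcome distributions, gives $p^2\le4\Delta(U)\langle g^2\rangle$. Consequently
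$$
\liminf_n\Delta_n^b(k)\ge\min\Big\{\frac{p_0}3,\ \frac{p_0^2}{16\langle g^2\rangle}\Big\}\ge e^{-K(b+1)}. \qquad ∎
$$

The case $b=0$ completes the proof of Theorem 3(b).

It also completes the proof of Theorem 4. If $R<r^*$, the error stays bounded away from zero at some rate below $r^*$, so (3.2) fails for small $\varepsilon$. The list of cases with $R=r^*$ follows from Theorem 3, since $I(r)>0$ exactly when $\mu\ne0$.

### 5.3. Aligned states

*Proof of converse in Theorem 6.* Let $U=U_n$ be arbitrary conserving unitaries, and let $Z'=\sqrt rX+\sqrt{1-r}\,N$ as before. We first show that, in the state $U\Psi$, the commuting observables $(Q_C/\sqrt k,\hat y,\hat g)$ converge in law to $(Z',W,G)$. In particular, the limit does not depend on the unitaries.

Let $w$ be a real linear combination of $y,g_1,\dots,g_l$, and put $\gamma=\langle qw\rangle$. Condition 2 of Definition 5 allows us to apply Lemma 2 with $\mathcal H=A$ and with $q$ in the role of $g$. This gives
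$$
\Big\|\operatorname{Tr}_{BE}\big[e^{i\hat w}\Psi\Psi^\dagger\big]-e^{-(\langle w^2\rangle-\gamma^2)/2}\,e^{i\gamma\hat q}\,\pi_{A^n}\Big\|_1\to0 .
$$
Since $U$ commutes with $\hat q$,
$$
\big\langle U\Psi,\,e^{i\alpha Q_C/\sqrt k+i\hat w}\,U\Psi\big\rangle=e^{-(\langle w^2\rangle-\gamma^2)/2}\,\tau\big(e^{i\alpha Q_C/\sqrt k+i\gamma\hat q}\big)+o(1).
$$
The right side tends to $\exp\big(-\tfrac12(\alpha^2+2\alpha\gamma\sqrt r+\langle w^2\rangle)\big)$, which is the required characteristic function.

Let $\mathcal O$ be a Borel set whose boundary is null for the law of $(Z,G)$. Apply Lemma 10 with
$$
\Pi=\mathbb 1,\qquad T=\{(Q_C/\sqrt k,\hat g)\in\mathcal O\},\qquad t=(2k-n)\log d-n^{1/4}.
$$
The convergence just proved gives
$$
\begin{aligned}
\limsup_n\,(1-\Delta(U_n))&\le\Pr[(Z',G)\notin\mathcal O,\ W\ge x]+\Pr[(Z,G)\in\mathcal O]\\
&=\mathbb E\big[(\mathbf 1_{\mathcal O^c}\Lambda_{r,x}+\mathbf 1_{\mathcal O})(Z,G)\big].
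\end{aligned}
$$
Such sets approximate $\{\Lambda_{r,x}>1\}$ in probability. The infimum of the right side is therefore $\mathbb E\min\{1,\Lambda_{r,x}(Z,G)\}=1-\mathsf F(r,x)$. ∎

## 6. Application: Decoupling with Pure Ancillas

The obstruction in (1.2) costs Alice a number of systems linear in $n$. The purity needed to remove it depends only on the target error.

**Theorem 12.** *Let $\rho_A=\pi_A$.*

*(a) If $c<r<r^*$, there is $K=K(\rho,q,r)$ such that, for all $b\ge0$,*
$$
e^{-K(b+1)}\le\liminf_n\Delta_n^b(\lfloor rn\rfloor)\le\limsup_n\Delta_n^b(\lfloor rn\rfloor)\le6e^{-b/K}.
$$

*(b) If $V>0$ and Alice has $b_n$ pure uncharged qubits, with $b_n\to\infty$ and $b_n=o(\sqrt n)$, then (3.2) holds for every $\varepsilon\in(0,1)$.*

*Proof.* The lower bound in (a) is Lemma 11. For the upper bound, use (4.6) with $\theta=0$. We have
$$
-\log L_{\sqrt r}(u,v)\le\frac{\sqrt r}{1-\sqrt r}\cdot\frac{u^2+v^2}2,
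$$
and $(u^2+v^2)/2$ is a standard exponential variable for an independent normal pair. Therefore
$$
1-\mathbb E\min\{1,2^bL_{\sqrt r}\}\le\Pr[L_{\sqrt r}<2^{-b}]\le2^{-b(1-\sqrt r)/\sqrt r},
$$
which proves (a).

For (b), the same estimate at $r=r^*$ gives achievability, because $\Delta_n^b$ is nonincreasing in $b$. The converse is (5.1) with $t=(2k-n)\log d-b_n\log2-n^{1/4}$. ∎

## 7. Conclusions

We have determined the vanishing-error decoupling rate of every i.i.d. state under one additive U(1) conservation law. For positive variance, the second-order formula of [1] carries over at all error levels exactly when its first-order term does. For maximally mixed marginals, the additional restriction depends on an angle and not on the strength of Eve's correlations. For aligned states, we found the optimal error over all conserving unitaries.

We have not determined the second-order term when $\mu\neq0$, or the exact error above the rate $c$ for states that are not aligned. Our remainders are $o(\sqrt n)$, whereas [1] obtains $O(\log n)$. It would also be interesting to find the analogue of (1.2) for non-commuting charges.
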